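# The Price of Stability in Nonparametric Model Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model updating adds a learned uncertainty term to a known prior model and requires the sum to be stable. We determine how much least-squares fit this requirement costs when the uncertainty model may be any Lipschitz function and the Lyapunov function is not confined to a parametric family. First, for quadratically contracting priors whose uncertainty channels satisfy a matching condition, we give a formula for the price of input-to-state stability. It involves only the steady-state map of the prior, and it is zero whenever the uncertainty has at least two arguments and two components. Second, for uncertainty models that depend on and act on all $n\ge2$ states, we impose a Hamilton–Jacobi certificate with robustness margin $\ell$. Its price is at most $\ell^2$ times the second moment of the data, however unstable the fitted dynamics are, and this bound is attained. For compactly supported data with a bounded density, this non-convex learning problem has the same value as an explicit unconstrained convex program if $n\ge4$. The equality can fail for $n=2$ and $n=3$.

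## 1. Introduction

Physics-based models are often improved by fitting a correction term to data. Since the correction can destabilize the model, the fit is usually constrained. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] do this with a fixed set of basis functions, a quadratic Lyapunov function, and convex approximations of the resulting program. They observe a loss of accuracy, call it the *price of stability*, and suggest non-convexity as its cause.

That loss combines the effects of the basis, the Lyapunov class, the convex approximation, and stability itself. This paper asks how large the last effect is, measured in the least-squares cost of [1], and whether the non-convexity remains once the other restrictions are removed.

*Existing Literature:* Stable identification methods use changes of variables [2], convex bounds on the fitting error [3], or models that are stable by construction [4, 5, 6]. Each works within a chosen family of models and certificates, so it does not determine the loss due to stability alone. Neumann and Steil [7] reduce the loss caused by quadratic Lyapunov functions through diffeomorphisms. Miller and Hardt [8] examine experimentally whether stability has an intrinsic price for recurrent networks. Density functions [9] convexify almost-global stabilization, which is a weaker requirement than ours. We are not aware of an earlier exact value for the price, or of a dimension threshold for exact convexification.

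Several ingredients of our proofs are classical. One-way barriers appear in patchy feedback [10]. Relaxation by fine oscillations is standard in the calculus of variations [11], and Kohn and Vogelius applied it to an identification problem [12]. Here the oscillating function must remain a Lyapunov function, so it may have only one critical point. We handle this with Cerf theory [13] and a device for lowering critical values that is also used in [14]. The principle that $H^1$ convergence preserves topology along curves is familiar from [15].

The contributions are as follows.

(a) ***Price of Input-to-State Stability:*** For contracting priors with matched channels, we give the exact price and an exact interpolation criterion (Theorem 3.1). For linear priors with a scalar channel of relative degree one and no imaginary zeros, the formula holds for all data precisely when the channel is minimum phase (Proposition 3.2).

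(b) ***Sharp Price of a Robustness Margin:*** For full-state uncertainty models with $n\ge2$, we find the worst-case price of a margin, including its constant (Theorem 4.1).

(c) ***Exact Convexity from Dimension Four:*** In the setting of (b), an explicit convex program gives the price for all data with bounded density if and only if $n\ge4$ (Theorem 4.2).

**Notation:** The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. Smooth means $C^\infty$, and a cutoff is a smooth, compactly supported function with values in $[0,1]$. The space $H^1$ consists of the $L^2$ functions with $L^2$ gradient. ISS stands for input-to-state stable (or stability) with respect to $u$, and GAS for globally asymptotically stable.

## 2. Problem Formulation

Consider the extended model

$$
\dot x=f_0(x,u)+S\eta(Vx),\qquad f_0(x,u)=Ax+B_uu+S_gg(V_gx,u). \tag{1}
$$

The prior $f_0$ is globally Lipschitz with $f_0(0,0)=0$. The matrix $S\in\mathbb R^{n\times q}$ is injective and $V\in\mathbb R^{p\times n}$ is surjective; they are $S_{\eta_l}$ and $V_\eta$ in [1]. An *uncertainty model* is any globally Lipschitz $\eta:\mathbb R^p\to\mathbb R^q$ with $\eta(0)=0$. Like the uncertainty in the case study of [1], it does not depend on $u$. We write $f_0(x)=f_0(x,0)$ and $f_\eta(x)=f_0(x)+S\eta(Vx)$.

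### 2.1. Cost Function

The *data* are a finite, compactly supported Borel measure $\mu$ on $\mathbb R^p$ with $\mu(\{0\})=0$, and an uncertainty estimate $\hat\eta\in L^2(\mu;\mathbb R^q)$. The cost is

$$
J(\eta)=\int\|\eta(v)-\hat\eta(v)\|^2\,d\mu(v). \tag{2}
$$

*Finite data* means $\mu=\sum_{i=1}^N\delta_{v_i}$ with distinct nonzero $v_i$, which gives the cost of [1]. Without constraints, the infimum of $J$ is zero. The constrained infimum is therefore the price of the constraint.

### 2.2. Input-to-State Stable Model Class

**Assumption 1 (Contracting Prior and Matched Channels).** There are $P\succ0$ and $\alpha>0$ such that

$$
(x-x')^\top P\big(f_0(x)-f_0(x')\big)\le-\alpha\,(x-x')^\top P(x-x')\quad\text{for all }x,x', \tag{3}
$$

and one of the subspaces $\operatorname{im}(PS)$ and $\operatorname{im}V^\top$ contains the other.

Inequality (3) holds if the prior satisfies the condition $\Delta\prec0$ of [1] with zero update. The inclusion is automatic if $V=I$. It is also automatic if $S=I$, which is the choice made in the cost modification approach of [1].

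**Problem Setting 1.** Find $\Pi_{\rm ISS}:=\inf\{J(\eta): \text{(1) is ISS}\}$.

### 2.3. Model Class with a Robustness Margin

Let $S=V=I$ and $\ell>0$. We call $\eta$ *$\ell$-certified* if some smooth, positive definite, radially unbounded $W$ satisfies

$$
2\nabla W(x)^\top f_\eta(x)+\|\nabla W(x)\|^2+\ell^2\|x\|^2\le0\quad\text{for all }x. \tag{4}
$$

Equivalently, $2\dot W\le\|d\|^2-\ell^2\|x\|^2$ along $\dot x=f_\eta(x)+d$. Thus the $\mathcal L_2$-gain from $d$ to $x$ is at most $1/\ell$, and (1) is ISS.

This is the certificate of [1] with a free Lyapunov function. Indeed, take $g=0$, a linear $\eta$, and $W=\frac\ell2x^\top Px$. The left side of (4) is then $\ell\,x^\top\Delta x$, with the parameters $\bar l_{h_x}=\ell$ and $\bar l_{h_u}=0$ of [1].

**Problem Setting 2.** Find $\Pi_\ell:=\inf\{J(\eta):\eta\text{ is }\ell\text{-certified}\}$.

## 3. The Price of Input-to-State Stability

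By (3), the equation $f_0(x)+Sw=0$ has a unique solution $x_e(w)$ for each $w\in\mathbb R^q$. Let $\Gamma(w)=Vx_e(w)$ be the steady-state map of the prior. For $v\ne0$, define

$$
\Omega(v):=\text{the connected component of }\{w:\Gamma(w)\ne v\}\text{ that contains }0 .
$$

**Theorem 3.1 (Steady-State Formula).** *Under Assumption 1,*

$$
\Pi_{\rm ISS}=\int\operatorname{dist}\big(\hat\eta(v),\Omega(v)\big)^2\,d\mu(v). \tag{5}
$$

*Finite data are interpolated by an ISS model if and only if $\hat\eta(v_i)\in\Omega(v_i)$ for every $i$. If $\min\{p,q\}\ge2$, then $\Omega(v)=\{w:\Gamma(w)\neq v\}$, and $\Pi_{\rm ISS}=0$ for all data.*

***Proof:*** See Appendix A. ∎

**Remark 1 (Only Equilibria Matter).** The interpolation criterion does not couple different samples. Limit cycles or chaotic attractors of the unconstrained fit add nothing to the price. For a linear prior with $p=1$, put $G_0=-VA^{-1}S$. Then (5) reads

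$$
\Pi_{\rm ISS}=\|G_0\|^{-2}\int\big(\operatorname{sgn}(v)\,G_0\hat\eta(v)-|v|\big)_+^2\,d\mu(v). \tag{6}
$$

The next result shows that the matching condition cannot simply be dropped.

**Proposition 3.2 (Role of the Zeros).** *Let $g=0$, let $A$ be Hurwitz, and let $p=q=1$ and $VS\ne0$. Suppose that $(A,S,V)$ has no invariant zero on the imaginary axis. Then (6) holds for all data if and only if all invariant zeros have negative real part.*

***Proof:*** See Appendix B. ∎

## 4. The Price of a Robustness Margin

Throughout this section, $S=V=I$ and $n\ge2$. Let $\hat f=f_0+\hat\eta$ be the vector field to be fitted. For $\lambda\in\mathbb R^n$, put

$$
a=2\lambda^\top\hat f(x)+\ell^2\|x\|^2,\qquad b=\|\lambda\|^2 .
$$

If $\nabla W(x)=\lambda\ne0$, then (4) confines $f_\eta(x)$ to a half-space. The squared distance from $\hat f(x)$ to this half-space is

$$
L(x,\lambda)=\frac{(a+b)_+^2}{4b}=\max_{\theta\ge0}\,\big[\theta a+\theta(1-\theta)b\big].
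$$

This function is not convex in $\lambda$. Restricting $\theta$ to $[0,1]$ gives a maximum of convex functions:

$$
\bar L(x,\lambda):=\max_{0\le\theta\le1}\big[\theta a+\theta(1-\theta)b\big]=
\begin{cases}L(x,\lambda),&a\le b,\\ a,&a\ge b.\end{cases} \tag{7}
$$

We obtain the unconstrained convex program

$$
\bar\Pi_\ell:=\inf_{W\in C^\infty(\mathbb R^n)}\int\bar L\big(x,\nabla W(x)\big)\,d\mu(x). \tag{8}
$$

No positivity or other Lyapunov property is imposed on $W$ in (8).

### 4.1. Worst-Case Price

**Theorem 4.1 (Sharp Bound).** *Let $S=V=I$ and $n\ge2$. For all data,*

$$
\bar\Pi_\ell\le\Pi_\ell\le\ell^2\int\|x\|^2\,d\mu(x). \tag{9}
$$

*Both inequalities are equalities if $\mu$ is invariant under $\hat f$, meaning that $\int\nabla\phi^\top\hat f\,d\mu=0$ for all smooth $\phi$. For finite data at the points $x_i$,*

$$
\Pi_\ell=\sum_i\big(\ell\|x_i\|-\|\hat f(x_i)\|\big)_+^2. \tag{10}
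$$

***Proof:*** See Appendix C. ∎

Every $\mu$ is invariant under $\hat f=0$, so the upper bound is attained for every $\mu$. No unstable vector field is more expensive to repair than one that preserves the data distribution.

### 4.2. Exactness of the Convex Program

**Theorem 4.2 (Exact Convexity).** *Let $S=V=I$ and $\ell>0$.*

1. *If $n\ge4$ and $\mu$ has a bounded density, then $\Pi_\ell=\bar\Pi_\ell$.*
2. *If $n\in\{2,3\}$, there are data with a bounded density and a smooth $\hat f$ for which $\bar\Pi_\ell=0<\Pi_\ell$.*

***Proof:*** See Appendix D. ∎

The first part rests on the following approximation result. Let $\mathcal W$ be the set of smooth functions $W$ such that $W(0)=0$, $\nabla W(x)\ne0$ for $x\ne0$, and $\nabla W(x)$ is a positive constant multiple of $x$ near the origin and again outside some ball. Such functions are radially unbounded and positive definite.

**Proposition 4.3 (Density of Lyapunov Functions).** *Let $n\ge4$. For every smooth $W$ and every ball $\mathcal B$, there are $W_k\in\mathcal W$ with $\nabla W_k\to\nabla W$ in $L^2(\mathcal B)$.*

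***Proof:*** See Appendix E. ∎

**Remark 2 (Why Dimension Four).** A function can be changed along a set of codimension two at arbitrarily small $H^1$ cost. We use this to cancel a pair of critical points whenever their merged normal form $z_1^3\pm z_2^2\pm\dots\pm z_n^2$ has two squares of equal sign. This is guaranteed exactly when $n\ge4$.

**Remark 3 (Scope).** The prices are infima, and the Lipschitz constants of the models we construct may grow without bound. We make no claim about their simulation error. The formulas are lower bounds for every parametric method that enforces the same constraint. Where they are exact, no larger bound holds without restricting the models or the certificates.

## 5. Case Study

### 5.1. Roll Plane Model

The vehicle model of [1] has $n=8$ and $p=2$, and the cost modification approach uses $S=I$. Its prior satisfies (3), as follows.

Let $P_E$ be the matrix of the mechanical energy, and let $e=x-x'$. The linear dampers and the monotone nonlinear dampers act on the same relative velocities. Hence $e^\top P_E(f_0(x)-f_0(x'))\le-c\|V_ge\|^2$ for some $c>0$. No nonzero free motion keeps both relative velocities at zero, so $A$ is Hurwitz. If $A^\top P_A+P_AA=-2I$, then

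$$
e^\top P_A(f_0(x)-f_0(x'))\le-\|e\|^2+c'\|e\|\,\|V_ge\| .
$$

Thus $P=P_E+\varepsilon P_A$ satisfies (3) for small $\varepsilon>0$. By Theorem 3.1, $\Pi_{\rm ISS}=0$ for all data from this example.

### 5.2. Effect of the Lyapunov Class

Let $S=V=I$ and $\hat f(x)=\kappa x$ with $\kappa>0$. A model with a quadratic Lyapunov function $x^\top Px$ satisfies

$$
\|f_\eta(x)-\kappa x\|^2\ge\kappa^2\frac{(x^\top Px)^2}{\|Px\|^2}\ge\kappa^2\frac{x^\top Px}{\lambda_{\max}(P)} .
$$

Its cost is therefore at least $\kappa^2\lambda_{\min}(\int xx^\top d\mu)$, for any basis functions. The bound (9) does not depend on $\kappa$. Quadratic certificates can thus be worse by an arbitrarily large factor.

### 5.3. Effect of Sampling

Let $\hat f$ be a planar rotation with angular speed at least $\ell$, and let $\mu$ be rotation invariant. Then $\Pi_\ell=\ell^2\int\|x\|^2d\mu$, whereas (10) is zero for every finite sample. The empirical price therefore need not converge to the price under the data distribution.

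## 6. Conclusion

For contracting priors with matched channels, ISS constrains a nonparametric least-squares fit only through equilibria. For full-state uncertainty models, a margin $\ell$ costs at most $\ell^2\int\|x\|^2d\mu$. For data with bounded density, its price is the value of a convex program in dimension four and above, while topology can create a gap in dimensions two and three. We leave open the price of a margin for general $S$ and $V$, and the price under a bound on the Lipschitz constant.

## Appendix A. Proof of Theorem 3.1

### A.1. The Sets $\Omega(v)$

Replace $x$ by $P^{1/2}x$, so that $P=I$. Let $m=\min\{p,q\}$. Choose orthonormal coordinates $x=(\sigma,z)\in\mathbb R^m\times\mathbb R^{n-m}$ in which the smaller of $\operatorname{im}S$ and $\operatorname{im}V^\top$ is $\{z=0\}$. Superscripts $\sigma$ and $z$ denote components.

In these coordinates, $\sigma$ is a linear function of $v=Vx$. Also $\operatorname{im}S=\mathbb R^m\times E$ for a subspace $E$, and we write $Sw=(w^\sigma,w^z)$. If $q\le p$, then $E=\{0\}$. If $p\le q$, then $v$ is an invertible linear function of $\sigma$. In both cases, the $z$-component of $S\eta(Vx)$ depends only on $\sigma$.

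By (3), the map $z\mapsto-f_0^z(\sigma,z)$ is strongly monotone. Hence $f_0^z(\sigma,z)+w^z=0$ has a unique solution $z=\zeta(\sigma,w^z)$, and $\zeta$ is Lipschitz. Define

$$
v(\sigma)=V\big(\sigma,\zeta(\sigma,0)\big),\qquad R(\sigma,w)=w^\sigma+f_0^\sigma\big(\sigma,\zeta(\sigma,w^z)\big).
$$

The set $\mathcal M=\{v(\sigma):\sigma\in\mathbb R^m\}$ is closed, and $v(\sigma)=0$ exactly when $\sigma=0$. By construction, $\Gamma(w)=v$ if and only if $v=v(\sigma)$ and $R(\sigma,w)=0$ for some $\sigma$. In particular, $\Omega(v)=\mathbb R^q$ for $v\notin\mathcal M$.

Fix $\sigma\ne0$. The map $w\mapsto(R(\sigma,w),w^z)$ is a homeomorphism onto $\mathbb R^m\times E$. Moreover, $\sigma^\top R(\sigma,0)=x^\top f_0(x)<0$ at $x=(\sigma,\zeta(\sigma,0))$. Therefore

$$
\Omega(v(\sigma))=\begin{cases}\{w:R(\sigma,w)\ne0\},&m\ge2,\\ \{w:\sigma R(\sigma,w)<0\},&m=1.\end{cases} \tag{11}
$$

For $m\ge2$ these sets are dense in $\mathbb R^q$. The last sentence of the theorem thus follows from (5) and (11).

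For a model $\eta$, put $z_\eta(\sigma)=\zeta(\sigma,\eta(v(\sigma))^z)$ and $R_\eta(\sigma)=R(\sigma,\eta(v(\sigma)))$. Then

$$
f_\eta(\sigma,z_\eta(\sigma))=(R_\eta(\sigma),0),\qquad (z-z_\eta(\sigma))^\top f^z_\eta(\sigma,z)\le-\alpha\|z-z_\eta(\sigma)\|^2. \tag{12}
$$

### A.2. Necessity

Let (1) be ISS. We show that $\eta(v)\in\Omega(v)$ for all $v\ne0$. The field $f_\eta$ has no nonzero equilibrium, so $R_\eta(\sigma)\ne0$ for $\sigma\neq0$. This settles the case $m\ge2$.

Let $m=1$. By (12), the linear homotopies from $-f_\eta$ to $(-R_\eta(\sigma),z-z_\eta(\sigma))$, and from there to $(-R_\eta(\sigma),z)$, vanish only at the origin. At an asymptotically stable equilibrium of $f_\eta$, the Brouwer index of $-f_\eta$ is $1$ [16, §52]. So the scalar function $-R_\eta$ has index $1$. This means $\sigma R_\eta(\sigma)<0$ for $\sigma\ne0$, as required.

### A.3. A Preliminary Fit

Fix a symmetric $m\times m$ matrix $H\succ0$. Put $\Omega_H(v)=\mathbb R^q$ for $v\notin\mathcal M$, and

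$$
\Omega_H(v(\sigma))=\{w:R(\sigma,w)\notin[0,\infty)H\sigma\}\qquad(\sigma\ne0).
$$

By A.1, $\Omega_H(v)$ contains $0$ and is a connected, dense subset of $\Omega(v)$. The set $\{(v,w):v\ne0,\ w\in\Omega_H(v)\}$ is open. Call a model $\eta_1$ *admissible* if it has compact support in $\mathbb R^p\setminus\{0\}$ and $\eta_1(v)\in\Omega_H(v)$ for all $v\ne0$.

We show that admissible models approach the value (5). Enumerate the polygonal paths $\gamma_j:[0,1]\to\mathbb R^q$ that start at $0$ and have rational vertices. Let $U_j$ be the open set of $v\ne0$ for which $\gamma_j$ lies in $\Omega_H(v)$. Then

$$
d(v):=\operatorname{dist}(\hat\eta(v),\Omega(v))=\inf_{j:\,v\in U_j}\|\gamma_j(1)-\hat\eta(v)\|,
$$

so $d$ is measurable.

Given $\varepsilon>0$, partition $\mathbb R^p\setminus\{0\}$ into Borel sets $E_j\subset U_j$ on which $\|\gamma_j(1)-\hat\eta\|^2\le d^2+\varepsilon$. Choose finitely many compact $C_j\subset E_j$ such that the integral of $\|\hat\eta\|^2$ outside their union is at most $\varepsilon$. Take cutoffs $\chi_j$ that equal $1$ on $C_j$ and have disjoint supports contained in the respective $U_j$. The model

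$$
\eta_1(v)=\sum_j\gamma_j(\chi_j(v))
$$

is admissible. As the supports shrink to the $C_j$, dominated convergence gives

$$
\limsup J(\eta_1)\le\int d^2\,d\mu+\varepsilon\big(1+\mu(\mathbb R^p)\big).
$$

For finite data with $\hat\eta(v_i)\in\Omega(v_i)$, we can choose $H$ so that $\hat\eta(v_i)\in\Omega_H(v_i)$ for all $i$. Any $H$ works if $m=1$. If $m\ge2$, each sample excludes only matrices in a proper subspace. The same construction, with $C_i=\{v_i\}$ and paths ending at $\hat\eta(v_i)$, gives an admissible interpolant.

### A.4. Stabilization by Thin Barriers

Fix an admissible $\eta_1$, and rotate $\sigma$ so that $H$ is diagonal. There is a matrix $K$ with $SKVx=(H\sigma,0)$. For $k>0$ and a cutoff $\psi$ on $\mathbb R^m$, define the model

$$
\eta(v)=\eta_1(v)-k\psi(\sigma)Kv,\qquad\text{so that}\qquad f_\eta=f_{\eta_1}-k\psi(\sigma)(H\sigma,0).
$$

The added term is dissipative, so $x^\top f_\eta(x)\le-\alpha\|x\|^2+\|x\|\,\|S\eta_1(Vx)\|$. Hence all trajectories eventually remain in a closed ball $\mathcal B$, and those that reach a small ball $\{\|x\|\le r_0\}$ converge exponentially. Both balls are independent of $k$ and $\psi$.

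We choose $\delta>0$ below, depending only on $f_{\eta_1}$ and $H$. Choose $c_*\notin\delta\mathbb Z$ such that all hyperplanes $\{\sigma_i=c\}$, with $c\in c_*+\delta\mathbb Z$, are $\mu$-null as subsets of the $v$-space. This excludes only countably many $c_*$. Let $Y\subset\mathbb R^m$ be the intersection of this grid with the projection of $\mathcal B$. Take $k$ so large that $kH_{ii}|c|>\max_{\mathcal B}\|f_{\eta_1}\|$ for all $i$ and all grid values $c$. Finally, let $\psi$ be any cutoff equal to $1$ on $Y$.

On $\{\sigma_i=c\}\cap\mathcal B$, the derivative $\dot\sigma_i$ has the sign of $-c$. A trajectory in $\mathcal B$ therefore meets each of these finitely many barriers at most once. After some time $t_0$, the component $\sigma(t)$ stays in one grid cell.

Put $\sigma_0=\sigma(t_0)$ and $x_0=(\sigma_0,z_{\eta_1}(\sigma_0))$. Since $f_\eta^z=f^z_{\eta_1}$, inequality (12) and Lipschitz continuity give

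$$
\|x(t)-x_0\|\le C\delta\quad\text{for large }t, \tag{13}
$$

with $C$ independent of $\delta$, $k$ and $\psi$. Require $C\delta\le r_0/2$. If $\|x_0\|\le r_0/2$, the trajectory then converges to zero.

Otherwise, $\sigma_0$ lies in a fixed compact set that excludes $0$. Admissibility implies that

$$
e=\frac{R_{\eta_1}(\sigma_0)}{\|R_{\eta_1}(\sigma_0)\|}-\frac{H\sigma_0}{\|H\sigma_0\|}
$$

satisfies $e^\top R_{\eta_1}(\sigma_0)\ge2c_1$ and $e^\top H\sigma_0\le-2c_1$, with $c_1>0$ uniform on that set. For small $\delta$, (12) and (13) give

$$
e^\top\dot\sigma=e^\top f_{\eta_1}^\sigma(x)-k\psi(\sigma)\,e^\top H\sigma\ge c_1\quad\text{for large }t .
$$

This contradicts boundedness. Hence $f_\eta$ is GAS.

Now keep $\delta$ and $k$ fixed and shrink the support of $\psi$ to $Y$. Then $\eta\to\eta_1$ boundedly and $\mu$-almost everywhere, so $J(\eta)\to J(\eta_1)$. For finite data, $\eta$ eventually equals $\eta_1$ at every sample.

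### A.5. From GAS to ISS

For some $c_2>0$, the model just constructed satisfies

$$
x^\top\dot x\le-\alpha\|x\|^2+c_2\|x\|(1+\|u\|).
$$

Put $r_1=4c_2/\alpha$. Then $\|x\|$ strictly decreases whenever $\|x\|\ge r_1$ and $\|u\|\le\|x\|/r_1$.

By the converse Lyapunov theorem [17, Thm. 4.17], $f_\eta$ has a smooth, radially unbounded strict Lyapunov function $W$. Set $\tilde W=\phi_1(W)+\phi_2(\|x\|)$, where $\phi_1,\phi_2$ are smooth, nondecreasing and zero at $0$. Choose $\phi_1$ eventually constant, with $\phi_1'>0$ on $W(\{\|x\|\le r_1\})$. Choose $\phi_2$ unbounded, zero on $[0,r_1]$, and with positive derivative beyond $r_1$.

Then $\tilde W$ is a strict Lyapunov function for $u=0$, and it depends only on $\|x\|$ outside a compact set. By compactness of annuli, there is $\rho\in\mathcal K_\infty$ such that $\dot{\tilde W}<0$ whenever $x\neq0$ and $\|u\|\le\rho(\|x\|)$. This implies ISS [17, Thm. 4.19]. ∎

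## Appendix B. Proof of Proposition 3.2

Rescale $\eta$ so that $VS=1$; this multiplies both sides of (6) by the same factor. In suitable coordinates, the model with $u=0$ is

$$
\dot v=a_0v+c^\top z+\eta(v),\qquad\dot z=Zz+b_0v .
$$

The invariant zeros are the eigenvalues of $Z$, and $G_0=\det(-Z)/\det(-A)\ne0$.

Suppose that $Z$ is Hurwitz, with Lyapunov matrix $P_Z$. For large $k$, the prior $A-kSV$ satisfies Assumption 1 with $P=\operatorname{diag}(1,P_Z)$. Apply Theorem 3.1 to this prior, with model $\eta(v)+kv$ and estimate $\hat\eta(v)+kv$. In terms of $\eta(v)$, the allowed set is an open half-line with endpoint $v/G_0$. It contains $0$ by A.2, because $\eta=0$ is ISS. This gives (6).

Now suppose that $Z$ has an unstable eigenvalue. We use Ważewski's argument. Let $\mu$ be Lebesgue measure on $\{1\le|v|\le2\}$, and let $\hat\eta(v)=-\kappa\operatorname{sgn}(G_0v)$ with $\kappa>0$. The right side of (6) is zero. If $J(\eta)<\kappa^2/4$, there are $v_-\in[-2,-1]$ and $v_+\in[1,2]$ with $|\eta(v_\pm)|>\kappa/2$.

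Split $z=(z_s,z_u)$ into stable and unstable parts, with adapted Euclidean norms, and set

$$
N=[v_-,v_+]\times\{\|z_s\|\le r\}\times\{\|z_u\|\le r\}.
$$

Choose $r$ large and then $\kappa$ large, both independently of $\eta$. On each face of $N$, the vector field then points strictly inward everywhere or strictly outward everywhere. The face $\|z_u\|=r$ is outward.

Let $N^+$ be the set of points whose forward orbits stay in $N$. It is closed, contains $0$, and is not all of $N$. If the origin is GAS, an orbit in $N^+$ keeps a positive distance from the outward faces. Orbits starting nearby in $N$ remain uniformly close to it, so they cannot leave $N$ either. Thus $N^+$ is also open in $N$, which contradicts connectedness. Hence $\Pi_{\rm ISS}\ge\kappa^2/4$. ∎

## Appendix C. Proof of Theorem 4.1

Inequality (4) forces $\nabla W(x)\ne0$ for $x\ne0$. Every certified model therefore has $J(\eta)\ge\int L(x,\nabla W)\,d\mu\ge\bar\Pi_\ell$. The main step is the following bound in the other direction.

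**Lemma C.1.** *For every $W\in\mathcal W$, we have $\Pi_\ell\le\int\bar L(x,\nabla W)\,d\mu$.*

***Proof:*** *Step 1: the bound with $L$ in place of $\bar L$.* Let $\tilde f$ be smooth with compact support in $\mathbb R^n\setminus\{0\}$. Such fields are dense in $L^2(\mu)$. As in [5], project onto the half-space defined by the certificate:

$$
f=\tilde f-\frac{\big(2\nabla W^\top\tilde f+\|\nabla W\|^2+\ell^2\|x\|^2\big)_+}{2\|\nabla W\|^2}\,\nabla W .
$$

This field is linear near the origin and outside a ball, and locally Lipschitz elsewhere. So $\eta=f-f_0$ is an $\ell$-certified model. Projections onto half-spaces are nonexpansive. Letting $\tilde f\to\hat f$ in $L^2(\mu)$ gives

$$
\Pi_\ell\le\int L(x,\nabla W)\,d\mu\qquad\text{for all }W\in\mathcal W. \tag{14}
$$

*Step 2: oscillation at one point.* Both sides of the lemma are continuous in $\hat f\in L^2(\mu)$. Indeed, $\sqrt{\Pi_\ell}$ is a distance, and $\bar L$ is $2\|\lambda\|$-Lipschitz in $\hat f(x)$. We may thus assume that $\hat f$ is continuous. Then $L(x,\nabla W(x))$ is bounded on $\operatorname{supp}\mu\setminus\{0\}$.

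For fixed $x\neq0$, the set $\{\lambda:a>b\}$ is the open ball

$$
\|\lambda-\hat f(x)\|^2<\|\hat f(x)\|^2+\ell^2\|x\|^2 .
$$

By (7), $\bar L$ is affine in $\lambda$ on the closed ball, and it equals $L$ on the boundary and outside. Let $O$ be the open set of $x\ne0$ at which $\nabla W(x)$ lies in the open ball.

Fix $\varepsilon>0$ and $x_0\in O$, and put $\lambda_0=\nabla W(x_0)$. Since $n\ge2$, there is a unit vector $e\perp\lambda_0$. The line $\lambda_0+te$ avoids the origin and meets the boundary sphere at two parameters $t_-<0<t_+$. The probability distribution on $\{t_-,t_+\}$ with mean zero gives $L(x_0,\lambda_0+te)$ the average $\bar L(x_0,\lambda_0)$.

Mollify a 1-periodic sawtooth with slopes $t_\pm$. This yields a smooth periodic $\varphi$ with $\varphi'\in[t_-,t_+]$ such that, at $x=x_0$,

$$
\int_0^1L\big(x,\nabla W(x)+\varphi'(s)e\big)\,ds<\bar L(x,\nabla W(x))+\varepsilon. \tag{15}
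$$

By continuity, there is a neighborhood $U\subset O$ of $x_0$ on which (15) holds and $\nabla W(x)+te\ne0$ for all $t\in[t_-,t_+]$.

*Step 3: patching.* Cover $O$ by countably many such sets $U_j$, with associated $e_j$ and $\varphi_j$. Choose finitely many disjoint compact $C_j\subset U_j$ such that the integral of $L(x,\nabla W)$ over $O\setminus\bigcup_jC_j$ is below $\varepsilon$. Take cutoffs $\chi_j$ equal to $1$ on $C_j$, with disjoint supports in the respective $U_j$. For $s\in[0,1]$, set

$$
W_{\delta,s}(x)=W(x)+\delta\sum_j\chi_j(x)\,\varphi_j\big(e_j^\top x/\delta+s\big).
$$

Its gradient is $\nabla W+\sum_j\chi_j\,\varphi_j'(e_j^\top x/\delta+s)\,e_j+O(\delta)$, uniformly in $x$ and $s$. Hence $W_{\delta,s}\in\mathcal W$ for small $\delta$. Apply (14), average over $s$, and let $\delta\to0$. By periodicity and disjointness of the supports,

$$
\Pi_\ell\le\int\!\!\int_0^1L\Big(x,\nabla W(x)+\sum_j\chi_j(x)\varphi_j'(s)e_j\Big)\,ds\,d\mu(x).
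$$

Finally, shrink the supports to the $C_j$. Dominated convergence and (15) bound the limit by $\int\bar L(x,\nabla W)\,d\mu+\varepsilon(1+\mu(\mathbb R^n))$. ∎

Apply the lemma to $W=\varepsilon\|x\|^2$ and let $\varepsilon\to0$. Since $\bar L(x,0)=\ell^2\|x\|^2$, this proves (9).

If $\mu$ is invariant, take $\theta=1$ in (7). For every smooth $W$ this gives $\int\bar L(x,\nabla W)\,d\mu\ge\ell^2\int\|x\|^2d\mu$, so equality holds throughout (9).

For finite data, (4) implies $\|f_\eta(x)\|\ge\ell\|x\|$, which gives the lower bound in (10). For the upper bound, choose $\lambda_i$ of length $\ell\|x_i\|$ with $\lambda_i^\top\hat f(x_i)=-\ell\|x_i\|\|\hat f(x_i)\|$. Then $L(x_i,\lambda_i)$ is the $i$-th term of (10).

Since $n\ge2$, there are matrices $T_i$ with $\det T_i>0$ and $T_i^\top x_i=\lambda_i$. Choose a diffeomorphism $\Phi$ with $\Phi(x_i)=x_i$ and $D\Phi(x_i)=T_i$ that is the identity outside small balls around the $x_i$. Applying (14) to $W=\frac12\|\Phi\|^2$ completes the proof. ∎

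## Appendix D. Proof of Theorem 4.2

*Part 1.* From (7),

$$
|\bar L(x,\lambda)-\bar L(x,\lambda')|\le\|\lambda-\lambda'\|\Big(2\|\hat f(x)\|+\tfrac14\|\lambda\|+\tfrac14\|\lambda'\|\Big).
$$

So the objective of (8) is continuous under convergence of gradients in $L^2(\mu)$. Given a smooth $W$, apply Proposition 4.3 on a ball containing the support of $\mu$. Since the density is bounded, $\nabla W_k\to\nabla W$ in $L^2(\mu)$. Lemma C.1 then gives $\Pi_\ell\le\bar\Pi_\ell$, and (9) gives equality.

*Part 2.* For $n=2$, let $\Sigma$ be a circle with the origin in its exterior. For $n=3$, let $\Sigma$ be a torus of revolution that avoids the origin. Let $W^*$ be the signed distance to $\Sigma$, negative inside, in the Riemannian metric with length element $\ell\|x\|\,\|dx\|$.

For small $\tau>0$, the function $W^*$ is smooth near the collar

$$
N=\{|W^*|\le\tau\}\cong(\mathbb R/\mathbb Z)^{n-1}\times[-\tau,\tau],
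$$

where it satisfies $\|\nabla W^*\|=\ell\|x\|$. Extend it smoothly from $N$ to $\mathbb R^n$. Let $\mu$ be Lebesgue measure on $N$, and let $\hat f=-\nabla W^*$. At $\lambda=\nabla W^*(x)$ with $x\in N$, we have $a+b=0$. Hence $\bar\Pi_\ell=0$.

Suppose that $\Pi_\ell=0$. Then there are certified fields $f_k\to\hat f$ in $L^2(N)$, with certificates $W_k$. By (4),

$$
\int_N\|\nabla W_k+f_k\|^2\,dx\le\int_N\big(\|f_k\|^2-\ell^2\|x\|^2\big)\,dx\longrightarrow0 .
$$

By the Poincaré inequality, $W_k-c_k\to W^*$ in $H^1(N)$ for suitable constants $c_k$. Pass to a subsequence with summable squared errors. By Fubini's theorem, the convergence holds in $H^1$, and hence uniformly, on almost every coordinate circle of $N$.

Choose such circles $\gamma_-$ at a negative level of $W^*$ and $\gamma_+$ at a positive level. For $n=3$, take $\gamma_-$ to be a longitude and $\gamma_+$ a meridian, so that their linking number is $\pm1$. For large $k$, we have $W_k<c_k$ on $\gamma_-$ and $W_k>c_k$ on $\gamma_+$.

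The flow of $f_k$ decreases $W_k$ and carries $\gamma_-$ into an arbitrarily small ball around the origin. It does so without meeting $\gamma_+$. For $n=2$ this is impossible, because $\gamma_+$ separates $\gamma_-$ from the origin. For $n=3$ it contradicts the homotopy invariance of the linking number. ∎

## Appendix E. Proof of Proposition 4.3

### E.1. Reduction to a Shell

Change $W$ outside $\mathcal B$ so that it equals $\frac12\|x\|^2$ for large $\|x\|$. Let $c=\min W-1$, and let $\chi$ be a cutoff equal to $1$ on the unit ball. Replace $W$ by

$$
\big(1-\chi(x/\rho)\big)W(x)+\chi(x/\rho)\big(\tfrac12\|x\|^2+c\big).
$$

The squared $L^2$ norm of the change in the gradient is $O(\rho^{n-2})$. It thus suffices to treat this new function for small $\rho$.

Consider the shell $M=\{\rho/2\le\|x\|\le r\}$ with $r$ large. The function $W$ has constant values $c_0<c_1$ on the inner and outer spheres, has no critical point on them, and maps the interior of $M$ into $(c_0,c_1)$. Let $\mathcal F$ be the space of all smooth functions on $M$ with these three properties. We will show that the functions without critical points are $H^1(M)$-dense in $\mathcal F$.

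This implies the proposition. Extend such a function to $\mathbb R^n$ by the quadratic pieces of $W$. The extension $F$ is continuous, and its radial derivative is bounded below by a positive constant near both spheres. Replace it by $F+\chi_1(F_\varepsilon-F)$, where $F_\varepsilon$ is a mollification and $\chi_1$ is a cutoff supported in that region and equal to $1$ near the spheres. For small $\varepsilon$, the radial derivative stays positive there and the $H^1$ change is small. Subtracting the value at the origin gives an element of $\mathcal W$.

### E.2. Facts from Morse and Cerf Theory

A function in $\mathcal F$ is *excellent* if its critical points are nondegenerate and have distinct values. A *chamber* is a path component of the excellent functions in the $C^\infty$ topology. An excellent function is *ordered* if critical points of smaller index have smaller values. We use three known facts.

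**(F1)** [13, Ch. I] Excellent functions are $C^\infty$-dense in $\mathcal F$. The chambers are the orbits of excellent functions under $W\mapsto\tau\circ W\circ\Phi$, where $\tau$ and $\Phi$ are diffeomorphisms of $[c_0,c_1]$ and $M$ isotopic to the identity.

**(F2)** [13, Chs. I–III] A function $W_*$ lies on a *wall* if it fails to be excellent in exactly one of two ways:

- exactly two critical points $\xi_1,\xi_2$ share a value;
- exactly one critical point $\xi_1$ is degenerate, with normal form $\text{const}+z_1^3\pm z_2^2\pm\dots\pm z_n^2$.

Near $W_*$, the wall is a hypersurface, and each of its sides lies in one chamber. A path through $W_*$ with velocity $\dot W$ is transverse if and only if $\dot W(\xi_1)-\dot W(\xi_2)$, respectively $\partial_{z_1}\dot W(\xi_1)$, is nonzero. The sign of this number gives the direction of crossing.

**(F3)** ([13, Ch. V]; see also [18, Sec. 4]) Any two ordered excellent functions are joined by a path that crosses finitely many walls transversally and is otherwise excellent and ordered.

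If an excellent function is not ordered, it has two critical points with consecutive values, the upper of which has the smaller index. By the rearrangement theorem [19, Thms. 4.1 and 4.4], their values can be exchanged while keeping the critical points and a common gradient-like field. The segment between the old and new functions crosses exactly one wall. Finitely many exchanges produce an ordered function.

The shell carries a radial function in $\mathcal F$ without critical points, which is trivially ordered. Together with (F3), this gives the following statement.

**(F4)** Every excellent function is joined to a function without critical points by a path that is excellent except for finitely many transverse wall crossings. Whenever the value at $\xi_1$ passes from above to below the value at $\xi_2$, we have $\operatorname{ind}\xi_1\le\operatorname{ind}\xi_2$.

### E.3. Crossing a Wall at Small Cost

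Suppose that the path in (F4) passes from a chamber $\mathcal O_-$ to a chamber $\mathcal O_+$ at $W_*$. We claim that

$$
\mathcal O_-\subset\text{the }H^1(M)\text{-closure of }\mathcal O_+ . \tag{16}
$$

First we choose a chart $(z,y)\in\mathbb R^{n-2}\times\mathbb R^2$, centered at a critical point, in which

$$
W_*=w(z)+\varsigma\|y\|^2,\qquad\varsigma\in\{1,-1\}.
$$

There are three cases.

- If two values cross and $\operatorname{ind}\xi_1\le n-2$, use a Morse chart at $\xi_1$, with $\varsigma=1$.
- If two values cross and $\operatorname{ind}\xi_1\ge n-1$, then $\operatorname{ind}\xi_2\ge2$. Use a Morse chart at $\xi_2$, with $\varsigma=-1$.
- At a degenerate point, the normal form has $n-1\ge3$ squares. Two have the same sign, and we take their coordinates as $y$.

Shrink the chart to a product of balls in the interior of $M$ that contains no other critical point. Let $\beta(z)\ge0$ be smooth and compactly supported in the $z$-ball. Near $0$, take $\beta=1$ in the first two cases and $\beta=1\pm z_1$ in the third.

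Let $\Psi$ be the convex set of smooth nonincreasing functions $\psi:[0,\infty)\to[0,1]$ that equal $1$ near $0$ and vanish beyond half the radius of the $y$-ball. Fix $\psi_0\in\Psi$ and put

$$
W_t=W_*-\varsigma\,t\,\beta(z)\psi_0(\|y\|).
$$

By (F2), with the appropriate sign in $\beta$ in the third case, $W_{-t}\in\mathcal O_-$ and $W_t\in\mathcal O_+$ for small $t>0$. For $\psi\in\Psi$, define

$$
W^\psi=W_{-t}-2\varsigma\,t\,\beta(z)\psi(\|y\|).
$$

For small $t$, all these functions belong to $\mathcal F$. For $y\ne0$, they satisfy

$$
\varsigma\,\frac{\partial W^\psi}{\partial\|y\|}=2\|y\|+t\beta\psi_0'-2t\beta\psi'\ \ge\ 2\|y\|+t\beta\psi_0'\ >\ 0 .
$$

The last inequality holds for small $t$, independently of $\psi$, because $\psi_0'$ vanishes near $0$. Fix such a $t$.

Thus $W^\psi$ has no critical point in the chart with $y\ne0$. Near $\{y=0\}$ and outside the chart, it coincides with $W_t$. Every $W^\psi$ is therefore excellent. Since $\Psi$ is convex and $W^{\psi_0}=W_t$, every $W^\psi$ lies in $\mathcal O_+$.

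There are $\psi_k\in\Psi$ such that $y\mapsto\psi_k(\|y\|)$ tends to zero in $H^1(\mathbb R^2)$. To obtain them, smooth the profile that decreases from $1$ to $0$ linearly in $\log\|y\|$ between $k^{-2}$ and $k^{-1}$. Its Dirichlet integral is $2\pi/\log k$. Consequently, $W^{\psi_k}\to W_{-t}$ in $H^1(M)$.

So one member of $\mathcal O_-$ lies in the closure of $\mathcal O_+$. The maps $W\mapsto\tau\circ W\circ\Phi$ of (F1) are $H^1$-continuous, preserve $\mathcal O_+$, and act transitively on $\mathcal O_-$. This proves (16).

Applying (16) at each crossing in (F4) shows that every excellent function is an $H^1$-limit of functions without critical points. By the density statement in (F1), the same holds for every function in $\mathcal F$. ∎
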